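\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Mc}{M_{\mathrm c}}
\newcommand{\My}{M_{\mathrm y}}
\newcommand{\Mo}{M_{\mathrm o}}
\newcommand{\initial}{\mathbf x_0}
\newcommand{\ball}{\overline B}
\newcommand{\defect}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{Sharp conditions for the absence of relaxation gaps\\ in state-constrained optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
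\maketitle

\begin{abstract}
We prove that the Young measure and occupation measure relaxations of a control problem on a closed Lipschitz domain, with any closed target, are exact if the Lagrangian agrees with its convex envelope on the boundary of the convexified velocity set. No inward pointing or normality condition is needed. Where an inward pointing condition does hold, we show that it requires no regularity in time at Clarke regular points, and we find the optimal regularity at the other points. One theorem combines the two mechanisms. It also gives a bound on the gap, which is optimal.
\end{abstract}

\section{Introduction}

Moment--sum-of-squares hierarchies \cite{LHPT} compute the value of the occupation measure relaxation of an optimal control problem. Under state or endpoint constraints this value can be strictly smaller than the original one \cite{PV,AKR2}, so one needs conditions on the data that rule out a gap.

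Vinter \cite{V93} proved that convexity in the velocity is such a condition. Augier, Korda and Rios-Zertuche \cite{AKR} removed convexity in two situations: on open domains, and on closed domains with an inward pointing condition and data of bounded variation in time. In both, the target must be open or absent. For other closed constraints they assume that the relaxed value does not change when the constraints are replaced by their interiors. Point targets are thus left out. So, in general, are obstacles in mechanical systems, since a force cannot push a position inward at first order.

In this paper we locate the part of a trajectory on which nonconvexity can create a gap. It consists of the arcs that have saturated velocity and that run into the boundary of the target, or into a point where the hypotheses on inward pointing fail. Convexity is irrelevant everywhere else. In the two situations of \cite{AKR} there are no such arcs. We also show that our convexity and regularity hypotheses cannot be weakened, in senses made precise below.

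\section{Problem statement}

Fix $T>0$, sets $X\subset\Omega\subset\R^n$, a point $\initial\in\Omega$, a Borel set $U$ of controls in a Euclidean space, Borel maps $f$ and $L$ from $[0,T]\times\R^n\times U$ to $\R^n$ and $\R$, and a continuous function $g\colon\R^n\to\R$. The classical problem is
\[
\Mc=\inf\Big\{\int_0^TL(t,\gamma,u)\,dt+g(\gamma(T)):
\gamma'=f(t,\gamma,u),\ \gamma(0)=\initial,\ \gamma([0,T])\subset\Omega,\ \gamma(T)\in X\Big\},
\]
with $u\colon[0,T]\to U$ measurable and $\gamma$ absolutely continuous. The \emph{Young measure relaxation} $\My$ replaces $u(t)$ by a compactly supported probability measure $\nu_t$ on $U$, and $f,L$ by their $\nu_t$-averages. The \emph{occupation measure relaxation} $\Mo$ is the infimum of $\int L\,d\mu+\int g\,d\mu_\partial$ over positive measures $\mu$ on $[0,T]\times\Omega\times U$ and probability measures $\mu_\partial$ on $X$ such that $\int|f|\,d\mu+\int|x|\,d\mu_\partial<\infty$ and
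\[
\int(\partial_t\phi+\partial_x\phi\cdot f)\,d\mu=\int\phi(T,\cdot)\,d\mu_\partial-\phi(0,\initial),
\qquad\phi\in C_c^\infty([0,T]\times\R^n).
\]

Put $F(t,x)=\{(f(t,x,u),L(t,x,u)):u\in U\}$. We write $\dist_H$ for the Hausdorff distance and $\Omega^\circ$ for the interior of $\Omega$. Throughout, we assume that \emph{$\Omega$ and $X$ are locally closed} (for instance open, or closed), that $\My<\infty$, and that \emph{$F$ has compact values and is continuous in $x$ for almost every $t$}. We allow $\Mc=\infty$. Of the next two hypotheses, taken from \cite{AKR}, \emph{the first is always assumed} and the second only when stated.
\begin{enumerate}[label=FW\arabic*.,ref=FW\arabic*,leftmargin=*]
\item\label{FW1} (Boundedness) There is $\lambda\in L^1$ with $|v|\le\lambda(t)(1+|x|)$ for all $v\in F(t,x)$.
\item\label{FW2} (Local Lipschitz continuity) For each $R>0$ there is $k_R\in L^1$ with $\dist_H(F(t,x),F(t,y))\le k_R(t)|x-y|$ for almost every $t$ and all $|x|,|y|\le R$.
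\end{enumerate}

An \emph{arc} is an absolutely continuous curve $z=(\gamma,c)$ in $\R^n\times\R$, defined on a subinterval of $[0,T]$, with $z'\in\conv F(t,\gamma)$ almost everywhere. It is \emph{ordinary on} a set $S$ if $z'\in F(t,\gamma)$ almost everywhere on $S$. It is \emph{admissible} if it is defined on $[0,T]$, $z(0)=(\initial,0)$, $\gamma([0,T])\subset\Omega$ and $\gamma(T)\in X$. Its cost is then $J(z)=c(T)+g(\gamma(T))$. By Gronwall's lemma we can fix $R$ such that $|\gamma|\le R-1$ for all arcs issued from $(\initial,0)$ at time $0$. We put $\Lambda=(1+R)\lambda$ and, under \ref{FW2}, $k=k_R$.

For $v\in\conv f(t,x,U)$, the \emph{convexity defect} is
\[
\defect(t,x,v)=\min\{\ell:(v,\ell)\in F(t,x)\}-\min\{\ell:(v,\ell)\in\conv F(t,x)\}\in[0,\infty],
\]
where $\min\emptyset=\infty$. It is the difference between the Lagrangian, viewed as a function of the velocity, and its convex envelope.

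\subsection{Previously known results}

The following facts are standard; see the appendix.

\begin{lemma}\label{lem:basic}
The infimum of $J$ over admissible arcs is $\My$, and $\My\le\Mc$. If $\Omega$ is closed, then $\Mo=\My$. If an admissible arc $z$ is ordinary outside a measurable set $S$, then
\begin{equation}\label{eq:basic}
\Mc\le J(z)+\int_S\defect(t,\gamma,\gamma')\,dt.
\end{equation}
\end{lemma}

We discuss $\Mo$ only for closed $\Omega$, because an occupation measure does not detect that a curve leaves $\Omega$ on a null set of times.

The convexity hypothesis of \cite{V93} is $\defect\equiv0$. The result on closed domains in \cite{AKR} uses instead two hypotheses of Frankowska and Rampazzo \cite{FR}:
\begin{enumerate}[label=H\arabic*.,ref=H\arabic*,leftmargin=*]
\item\label{H1} There is $K$ with $\int_0^{T-d}\dist_H(F(t,x(t)),F(t+d,x(t)))\,dt\le Kd$ for all $d\in(0,T]$ and all Lipschitz curves $x(\cdot)$.
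\item\label{H2} There are $\eta>0$ and closed convex cones $\mathscr I(x)$, $x\in\partial\Omega$, of uniformly hypertangent directions, such that $f(t,x,U)\cap\mathscr I(x)$ always contains a vector of norm at least $\eta$.
\end{enumerate}

\begin{theorem}[{\cite[Th.~4 and 8]{AKR}}]\label{thm:AKR}
Assume \ref{FW2}. Then $\Mc=\My$ if $\Omega$ and $X$ are open. The same holds if $\Omega$ is the closure of an open set, \ref{H1}--\ref{H2} hold, and $X$ is open or equal to $\Omega$.
\end{theorem}

We have made explicit the hypotheses on $F$ needed by the results of \cite{FR} on which this theorem rests. The other assertions of \cite[Th.~4]{AKR} follow from it by monotonicity in $(\Omega,X)$.

For domains with corners and the classical inward pointing condition, the weakest time regularity that we know in the literature is bounded variation \cite{FR,BFV,BV}. Measurable data are treated in \cite{FM,FMM} under a stronger condition: each outward velocity $v$ must have a companion $w$ such that $w-v$ points inward. The hypotheses of \cite{BFV,BV,FM} yield linear distance estimates, which is more than relaxation requires, and the counterexamples of \cite{BBV,BFV} concern such estimates.

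A different criterion, going back to Warga \cite{Warga}, excludes a gap when a relaxed minimizer is a normal extremal. See \cite{PV,FuM} for state constraints, and \cite{MPR} for a recent higher-order version for impulsive extensions. None of these conditions covers the following problem.

\begin{example}\label{ex:disk}
Let $q''=u$ with $u$ in the unit circle and $q$ in the closed unit disk. Take $q(0)=(\frac12,0)$, $q'(0)=(1,0)$, $T=2$, $L=1-q_1$, $g=0$, and require $q(2)=(1,0)$, $q'(2)=0$. Every admissible arc must brake with $q''=(-1,0)$ on $[0,1]$, and stops on the boundary. So no arc stays in the interior, and every arc is abnormal. The relaxed minimizer rests during $[1,2]$, which no control can do, and \ref{H2} fails there. Yet Theorem~\ref{thm:saturated} gives $\Mc=\My=\Mo$, for this and for every continuous Lagrangian.
\end{example}

\subsection{Contributions and outline}

\begin{enumerate}
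\item On Lipschitz domains, with arbitrary closed targets and without \ref{FW2}, it suffices that $\defect$ vanish on the boundary of the velocity set. This includes position constraints for fully actuated systems of any order; see Theorem~\ref{thm:saturated} in Section~\ref{sec:saturated}.
\item Our main result, Theorem~\ref{thm:main} in Section~\ref{sec:inward}, requires this only on certain critical arcs, and contains Theorem~\ref{thm:AKR}. It also removes \ref{H1} at Clarke regular points. At other points it replaces the bound $Kd$ by $o(d\log(1/d))$, or by an Osgood modulus of continuity.
\item The bound $O(d\log(1/d))$ allows a gap, and so does every concave non-Osgood modulus; see Proposition~\ref{prop:counter}. The condition in the first item is necessary if it is to work for all drifts. In fact, Section~\ref{sec:bounds} computes the worst possible gap.
\end{enumerate}

We use the Baire category method of Cellina \cite{Cellina}, in the form due to Kirchheim \cite{Kirchheim}. For first-order inclusions without state constraints, the reduction to boundary velocities is the weak bang-bang principle of Suslov \cite{Suslov} and of De Blasi and Pianigiani \cite{DP}. Scalar linear equations with a one-sided constraint were treated in \cite{AC,CM}. The device of pushing inward and then following a delayed trajectory is classical \cite{FR,BF,BFV}; what we add is a count of the scales at which it must be repeated. Our counterexample borrows the zigzag of \cite{BBV}.

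\section{Interactions between the interior and the boundary of the velocity set}\label{sec:saturated}

From now on we fix a factorization $n=rm$ such that, writing $x=(x^0,\dots,x^{r-1})$ with $x^i\in\R^m$,
\[
f(t,x,u)=(x^1,\dots,x^{r-1},a(t,x,u)),\qquad\Omega=Q\times\R^{n-m}.
\]
Thus $\gamma=(q,q',\dots,q^{(r-1)})$, the dynamics is $q^{(r)}=a(t,\gamma,u)$, and the constraint is $q\in Q$. \emph{Every problem has this form with $r=1$}, $a=f$ and $Q=\Omega$. Put
\[
G(t,x)=\conv a(t,x,U),\qquad A(t,x)=\conv\{(a(t,x,u),L(t,x,u)):u\in U\}.
\]
Arcs are characterized by $\zeta:=(q^{(r)},c')\in A(t,\gamma)$. A velocity $v\in\conv f(t,x,U)$ is \emph{saturated} if its last block lies on the boundary of $G(t,x)$ in $\R^m$. A time $t$ is saturated for an arc if $\gamma'(t)$ is. Consider the following assumption, which holds for open sets and for closed Lipschitz domains.
\begin{enumerate}[label=W.,ref=W,leftmargin=*]
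\item\label{W} (Wedge condition) For each $\bar q\in Q$ there are $w\in\R^m$ and $\kappa>0$ with $q+s\ball(w,\kappa)\subset Q^\circ$ for all $q\in Q\cap\ball(\bar q,\kappa)$ and $0<s\le\kappa$.
\end{enumerate}

\begin{theorem}[Convexity matters only at saturation]\label{thm:saturated}
Assume \ref{W}, and that $\defect(t,x,v)=0$ for almost every $t$, all $x\in\Omega$ and all saturated $v$. Then $\Mc=\My$. If $\Omega$ is closed, then $\Mc=\My=\Mo$.
\end{theorem}

\begin{remark}
The defect vanishes at extreme points of $\conv f(t,x,U)$. So if $m=1$, or if the sets $G(t,x)$ are strictly convex bodies, the hypothesis on $\defect$ holds for every Lagrangian.
\end{remark}

Call an admissible arc $z$ \emph{stable} if $z_j'\to z'$ in $L^1$ whenever $z_j$ are admissible arcs converging uniformly to $z$. The theorem will follow from the next two statements. The first is proved in the appendix.

\begin{lemma}\label{lem:baire}
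Stable arcs are uniformly dense among admissible arcs.
\end{lemma}

\begin{proposition}\label{prop:unsat}
Under \ref{W}, a stable arc is ordinary on its set of unsaturated times.
\end{proposition}

The unsaturated times may form a nowhere dense set, and the arc may touch $\partial\Omega$ at all of them. We must perturb it there, remain in $\Omega$, and return to it exactly.

Call a compact set $E\subset(0,T)$ of positive measure \emph{uniform} for an admissible arc $z$ if:
\begin{itemize}
\item $\zeta$ is continuous on $E$, with $\zeta(t)\in A(t,\gamma(t))$, and $A$ is continuous on $E\times\ball(0,R)$, hence bounded there by some $V$;
\item for some $\rho>0$, we have $\ball(q^{(r)}(t),4\rho)\subset G(t,\gamma(t))$ for all $t\in E$;
\item for some $w$ and $\kappa>0$, we have $q(t)+s\ball(w,\kappa)\subset Q^\circ$ for all $t\in\conv E$ and $0<s\le\kappa$.
\end{itemize}
By \ref{W} and the theorems of Lusin and Scorza-Dragoni, every set of unsaturated times of positive measure contains a uniform set. Extend $\Lambda$ by zero to $\R$. For $\delta>0$ and $j\ge1$, let $E_{\delta,j}$ be the set of $t\in E$ such that
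\begin{equation}\label{eq:density}
\int_{I\setminus E}(1+\Lambda)\le\delta|I|\quad\text{for every interval $I$ with endpoint $t$ and $|I|\le1/j$.}
\end{equation}
These sets are compact and increase with $j$. By Lebesgue's differentiation theorem, $|E_{\delta,j}|\to|E|$ as $j\to\infty$. We say that a function is \emph{flat} at a point if its derivatives of orders $0,\dots,r-1$ vanish there, and we put $\beta(s)=s^r(1-s)^r$.

\begin{lemma}[Steering]\label{lem:steer}
Let $E$ be uniform for $z$. There is $C$ such that the following holds for all small $\delta$ and all large $j$. Let $t_0<t_1$ be points of $E_{\delta,j}$ with $h=t_1-t_0\le1/j$, and write $t=t_0+hs$. Let $\Phi\in C^r([0,1];\R^m)$ be flat at $1$, with
\begin{equation}\label{eq:room}
\ball\big(q^{(r)}(t_0)+\Phi^{(r)}(s),2\rho\big)\subset G(t_0,\gamma(t_0)),\qquad0\le s\le1.
\end{equation}
Then there is $y\in W^{r,1}([0,1];\R^m)$, flat at $0$ and $1$, such that
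\[
\hat q(t)=q(t)+h^r(\Phi+y)(s)\quad\text{and}\quad\hat\gamma=(\hat q,\dots,\hat q^{(r-1)})
\]
have the following properties on $[t_0,t_1]$:
\begin{enumerate}[label=(\alph*)]
\item $\hat q^{(r)}\in G(t,\hat\gamma)$ almost everywhere, $|\hat\gamma-\gamma|\le Ch$, and $|y|\le C\delta\beta$;
\item for almost every $t\in E$, $|y^{(r)}(s)|\le C\delta$ and $\ball(\hat q^{(r)}(t),\rho)\subset G(t,\hat\gamma(t))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Here $C$ denotes constants depending only on $r,m,V$. By \eqref{eq:room} and flatness, $|\Phi^{(i)}|\le2V$ for $i\le r$. Let $Y$ be the closed unit ball of $C^{r-1}([0,1];\R^m)$. For $y\in Y$ define $\hat\gamma$ as in the statement; then $|\hat\gamma-\gamma|\le Ch\le1$.

Let $E^*=\{s\in[0,1]:t\in E\}$. Let $v_0(t,x)$ be the element of least norm of $G(t,x)$; it is measurable in $t$ and continuous in $x$. Put
\[
e_y(s)=\mathbf 1_{[0,1]\setminus E^*}(s)\,\big(v_0(t,\hat\gamma(t))-q^{(r)}(t)-\Phi^{(r)}(s)\big).
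\]
By \eqref{eq:density} at $t_0$ and at $t_1$,
\begin{equation}\label{eq:ends}
\int_0^s|e_y|\le C\delta s,\qquad\int_s^1|e_y|\le C\delta(1-s).
\end{equation}
Since $|E^*|\ge1-\delta$, the matrix $(\int_{E^*}s^{i+i'}ds)_{0\le i,i'<r}$ is close to the Hilbert matrix, and has a uniformly bounded inverse for small $\delta$. So there is a unique polynomial $\pi_y$ of degree less than $r$ such that $e_y-\mathbf 1_{E^*}\pi_y$ is orthogonal to all polynomials of degree less than $r$. Moreover $\|\pi_y\|_\infty\le C\delta$.

Let $\mathcal Ty$ be the function that is flat at $0$ and has $r$-th derivative $e_y-\mathbf 1_{E^*}\pi_y$. By orthogonality it is also flat at $1$. For small $\delta$, the map $\mathcal T$ sends $Y$ into $Y$. The $r$-th derivatives have a common integrable bound, so $\mathcal T$ is continuous by dominated convergence, and has relatively compact image. Schauder's theorem gives a fixed point $y$.

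The bounds \eqref{eq:ends} hold for $y^{(r)}$ too. Taylor's formula at both ends gives $|y(s)|\le C\delta\min(s,1-s)^r\le2^rC\delta\beta(s)$. Outside $E$ we have $\hat q^{(r)}=v_0(t,\hat\gamma)\in G(t,\hat\gamma)$. On $E$ we have $y^{(r)}=-\pi_y$. There, for small $\delta$ and large $j$, uniform continuity gives
\[
|\hat q^{(r)}(t)-q^{(r)}(t_0)-\Phi^{(r)}(s)|\le\rho/2,\qquad
\dist_H\big(G(t,\hat\gamma(t)),G(t_0,\gamma(t_0))\big)\le\rho/2.
\]
The inclusion in (b) follows from \eqref{eq:room} by comparing support functions.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:unsat}]
Suppose that the conclusion fails for a stable arc $z$. Decreasing $\rho$ if necessary, we find a uniform set $E$ on which $\dist(z',F(t,\gamma))\ge(m+2)\rho$. For each $t\in E$ there is then $\xi\in\R^m\times\R$ with
\begin{equation}\label{eq:xi}
\zeta(t)\pm\xi\in A(t,\gamma(t)),\qquad\rho\le|\xi|\le V.
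\end{equation}
Indeed, write $\zeta(t)=\sum\alpha_i\zeta_i$ as a convex combination of $m+2$ values of $(a,L)$, and take $\xi=\alpha_i(\zeta_i-\zeta(t))$ with $\alpha_i$ the largest weight.

Let $\eps>0$ be small. Fix once and for all a nonzero $\theta_0\in C_c^\infty(0,1)$ with $|\theta_0^{(r)}|\le1$, and extend it periodically. For a large multiple $p$ of $3$, let $\theta(s)=p^{-r}\theta_0(ps)$ on $[\frac13,\frac23]$ and $\theta=0$ elsewhere. Then
\[
|\theta|\le\eps^2\beta,\qquad|\theta^{(r)}|\le1,\qquad\int_0^1\theta^{(r)}=0,\qquad\int_0^1|\theta^{(r)}|=\kappa_0,
\]
with $\kappa_0>0$ independent of $\eps$. Put $\delta=\eps^2$ and take $j\ge1/\eps$ large. Divide $[0,T]$ into finitely many closed intervals of length at most $1/j$. In each one that contains two points of $E_{\delta,j}$, let $t_0<t_1$ be the first and last such points. The intervals $[t_0,t_1]$ do not overlap, and their total length is at least $|E_{\delta,j}|\ge|E|/2$. Below, the constants in $O(\cdot)$ do not depend on $\eps$, $j$ or the interval.

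On one such interval, let $\xi=(\xi_1,\xi_2)$ satisfy \eqref{eq:xi} at $t_0$, and take
\[
\Phi=\eps\beta w+\tfrac14\theta\xi_1.
\]
By convexity, $G(t_0,\gamma(t_0))$ contains the ball of radius $3\rho$ about $q^{(r)}(t_0)+\frac14\theta^{(r)}(s)\xi_1$. So \eqref{eq:room} holds for small $\eps$. Lemma~\ref{lem:steer} gives a curve $\hat\gamma$ that agrees with $\gamma$ at $t_0$ and $t_1$ and satisfies
\begin{equation}\label{eq:inside}
\hat q(t)=q(t)+h^r\eps\beta(s)\,(w+O(\eps))\in Q^\circ,\qquad t_0<t<t_1.
\end{equation}

We now choose the running cost. Let $P(s)=\zeta(t_0)+\frac14\theta^{(r)}(s)\xi\in A(t_0,\gamma(t_0))$. Among the points of $A(t,\hat\gamma(t))$ with first component $\hat q^{(r)}(t)$, let $\hat\zeta(t)$ be the one nearest to $P(s)$. It is measurable in $t$.

We claim that $\hat\zeta(t)=P(s)+O(\eps)$ for almost every $t\in E$. For large $j$ there is $P'\in A(t,\hat\gamma(t))$ within $\eps$ of $P(s)$, and its first component $P_1'$ is within $O(\eps)$ of $\hat q^{(r)}(t)$. Hence $\hat q^{(r)}(t)$ is a convex combination of $P_1'$ and of a point of $\ball(\hat q^{(r)}(t),\rho)$, the latter with weight $O(\eps)$. By (b), the latter is the first component of a point of $A(t,\hat\gamma(t))$. The same convex combination, taken in $A(t,\hat\gamma(t))$, proves the claim.

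Using the claim and the continuity of $\zeta$ on $E$, and \eqref{eq:density} outside $E$, we get
\[
\int_{t_0}^{t_1}\big|\hat\zeta-\zeta-\tfrac14\theta^{(r)}(s)\xi\big|\,dt=O(\eps h).
\]
Therefore $\int_{t_0}^{t_1}(\hat\zeta-\zeta)=O(\eps h)$, while $\kappa_0\rho h/8\le\int_{t_0}^{t_1}|\hat\zeta-\zeta|=O(h)$ for small $\eps$. Make this modification on all the intervals, and keep $\gamma$ and $c'$ elsewhere. We obtain an admissible arc $\hat z$ with
\[
\|\hat z-z\|_\infty=O(\eps),\qquad\|\hat z'-z'\|_{L^1}\ge\kappa_0\rho|E|/16.
\]
Letting $\eps\to0$ contradicts the stability of $z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:saturated}]
Proposition~\ref{prop:unsat} and \eqref{eq:basic} give $\Mc\le J(z)$ for every stable arc $z$. Since $J$ is continuous, Lemmas~\ref{lem:baire} and~\ref{lem:basic} finish the proof.
\end{proof}

\section{Inward pointing conditions}\label{sec:inward}

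Given $(\bar t,\bar x)\in[0,T]\times\Omega$ and $\kappa\in(0,1]$, let $I=[0,T]\cap[\bar t-\kappa,\bar t+\kappa]$. Put
\[
\Delta_d(t)=\sup_{|x-\bar x|\le\kappa}\dist_H(F(t+d,x),F(t,x))\quad\text{if }t,t+d\in I,
\]
and $\Delta_d(t)=0$ otherwise. Consider the following local hypotheses.
\begin{enumerate}[label=IP.,ref=IP,leftmargin=*]
\item\label{IP} (Inward pointing) There are $V\ge1$ and a compact convex set $W\subset\R^n$ such that
\begin{equation}\label{eq:hyper}
x+s\ball(w,\kappa)\subset\Omega^\circ\qquad\text{for }x\in\Omega\cap\ball(\bar x,\kappa),\ w\in W,\ 0<s\le\kappa,
\end{equation}
and such that $F(t,x)\subset\ball(0,V)$ and $W\cap\conv f(t,x,U)\ne\emptyset$ for almost every $t\in I$ and all $x\in\ball(\bar x,\kappa)$.
\end{enumerate}
\begin{enumerate}[label=R\arabic*.,ref=R\arabic*,leftmargin=*]
\item\label{R1} (Clarke regularity) The contingent cone of $\Omega$ at $\bar x$ equals Clarke's tangent cone $C_\Omega(\bar x)$.
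\item\label{R2} (Sublogarithmic variation) $\displaystyle\liminf_{d\to0}\frac1{d\log(1/d)}\int\Delta_d(t)\,dt=0$.
\item\label{R3} (Osgood modulus) $\Delta_d\le\omega(d)$ for all $d>0$, where $\omega$ is positive and nondecreasing and $\int_0^1d\tau/\omega(\tau)=\infty$.
\end{enumerate}
The point $(\bar t,\bar x)$ is \emph{good} if $\bar x\in\Omega^\circ$, or if \ref{IP} and \emph{at least one} of \ref{R1}--\ref{R3} hold for some $\kappa$. Let $\mathcal B$ be the union of $\{T\}\times\partial_\Omega X$ and of the closure of the set of points of $[0,T]\times\Omega$ that are not good. Here $\partial_\Omega X$ is the boundary of $X$ relative to $\Omega$.

A saturated time $t$ of an admissible arc is \emph{critical} if there is $t'\ge t$ such that $(t',\gamma(t'))\in\mathcal B$ and almost every time in $[t,t']$ is saturated.

\begin{theorem}[Convexity matters only at critical times]\label{thm:main}
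Assume \ref{FW2} and \ref{W}. Then every stable arc is ordinary outside its set of critical times.

Consequently, suppose that for some $\eta>0$ every admissible arc with $J(z)<\My+\eta$ satisfies $\defect(t,\gamma,\gamma')=0$ at almost every critical time. Then
\[
\Mc=\My,\qquad\text{and }\Mc=\My=\Mo\text{ if $\Omega$ is closed.}
\]
In particular, this holds with no convexity at all if every point is good and $X$ is relatively open in $\Omega$.
\end{theorem}

We shall use the following theorem of Rockafellar \cite{Rock}: the hypertangent vectors at $\bar x$ are exactly the interior points of the convex cone $C_\Omega(\bar x)$. Equivalently, a compact set $W$ satisfies \eqref{eq:hyper} for some $\kappa>0$ if and only if it lies in the interior of $C_\Omega(\bar x)$.

\begin{remark}[Theorem \ref{thm:AKR} is a special case]
Take $r=1$. If $\Omega$ is open, every point is good. Suppose instead that \ref{H1}--\ref{H2} hold. By Fatou's lemma, \ref{H1} extends to measurable curves $x(\cdot)$ with finitely many values. By monotone convergence it then holds with a supremum over $x$ inside the integral, which gives \ref{R2}. It also shows that $t\mapsto F(t,\cdot)$, restricted to a ball, agrees almost everywhere with a map of bounded variation for the uniform metric. The range of such a map is totally bounded. So, outside a null set of times, $F$ is locally bounded and equicontinuous in $x$. Now \ref{H2} gives \ref{IP} and \ref{W}, with $W$ a small closed convex neighborhood of $\conv\{v\in\mathscr I(\bar x):\eta\le|v|\le V\}$.
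\end{remark}

\begin{remark}[Regular domains]
Hypothesis \ref{R1} holds for convex sets, and for sets given by finitely many $C^1$ inequalities satisfying the Mangasarian--Fromovitz condition. On these domains \ref{IP} suffices for data that are only measurable in time.
\end{remark}

Without \ref{R1}, neither \ref{R2} nor \ref{R3} can be weakened. The next result applies in particular to $\omega(d)=\frac12\min(d^\alpha,1)$ for every $\alpha\in(0,1)$.

\begin{proposition}\label{prop:counter}
Let $\omega\colon[0,\infty)\to[0,\frac12]$ be continuous, concave and nondecreasing, with $\omega(0)=0$ and $\int_0^1d\tau/\omega(\tau)<\infty$. There is a problem on a closed Lipschitz domain $\Omega\subset\R^3$, with $X=\Omega$, $\initial\in\Omega^\circ$ and $F$ bounded and Lipschitz in $x$, that satisfies \ref{H2} and
\[
\Delta_d=O(\omega(d)),\qquad\int\Delta_d=O(d\log(1/d))\qquad(d\to0)
\]
at every point, and for which $\Mo=\My<\Mc<\infty$.
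\end{proposition}

The proof of Theorem~\ref{thm:main} starts from the following local statement. Its point is that $\delta$ does not depend on $\eps$.

\begin{lemma}\label{lem:local}
Assume \ref{FW2}. Let $z$ be admissible, and let $\bar t>0$ be such that $(\bar t,\bar x)=(\bar t,\gamma(\bar t))$ is good. There is $\delta>0$ such that, for each $\eps>0$, some $\sigma\in(0,\bar t)$ has the following property. From every $z_0\in\Omega\times\R$ with $|z_0-z(\bar t-\sigma)|\le\sigma$ starts an arc $\hat z$ on $[\bar t-\sigma,\min(T,\bar t+\delta)]$ with $|\hat z-z|\le\eps$, and with $\hat\gamma\in\Omega^\circ$ after the initial time.
\end{lemma}

\begin{proof}
To \emph{track} an integrable function $v$ will mean to solve the Carath\'eodory equation in which $\hat z'(t)$ is the projection of $v(t)$ on $\conv F(t,\hat\gamma(t))$. Tracking $z'$ gives
\begin{equation}\label{eq:track}
|\hat z'-z'|\le k(t)\,|\hat z-z|.
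\end{equation}
With Gronwall's lemma, this settles the case $\bar x\in\Omega^\circ$.

Assume now \ref{IP}, and take $\sigma<\delta\le\kappa/(3V+1)$. Put $t^*=\min(T,\bar t+\delta)$. Up to time $t^*$, every arc issued from $z_0$ at time $\bar t-\sigma$ has $|\hat\gamma-\bar x|\le\kappa$. To \emph{push} will mean to follow a solution of
\[
\hat z'\in\conv F(t,\hat\gamma)\cap(W\times\R).
\]
Solutions exist \cite[\S5]{Deimling}, since the right-hand side is bounded, measurable in $t$ and upper semicontinuous in $x$, with nonempty compact convex values. Pushing for a time $d$ moves $\hat\gamma$ by $dw$ for some $w\in W$. By \eqref{eq:hyper}, a push of duration at most $\kappa$ that starts in $\Omega$ enters $\Omega^\circ$ at once and stays there.

\smallskip
\emph{Case \ref{R1}.} The set $W'=W+(C_\Omega(\bar x)\cap\ball(0,V+1))$ is a compact subset of the interior of $C_\Omega(\bar x)$. So it satisfies \eqref{eq:hyper} with some $\kappa'$. Decrease $\delta$ so that
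\[
V\delta\le\kappa',\qquad3V\Big(\exp\int_{\bar t}^{t^*}k-1\Big)\le\kappa'/2.
\]
Push on $[\bar t-\sigma,\bar t]$, and track $z'$ afterwards. The starting point $x\in\Omega$ satisfies $|x-\bar x|\le(V+1)\sigma$. By \ref{R1} and compactness, the distance from $(x-\bar x)/\sigma$ to $C_\Omega(\bar x)\cap\ball(0,V+1)$ tends to $0$ with $\sigma$, uniformly in $x$. For small $\sigma$ there is thus $w'\in W'$ with
\[
|\hat\gamma(\bar t)-\gamma(\bar t)-\sigma w'|\le\kappa'\sigma/2.
\]
Also $|\hat z(\bar t)-z(\bar t)|\le3V\sigma$. By \eqref{eq:track}, the difference $\hat z-z$ varies by at most $\kappa'\sigma/2$ on $[\bar t,t^*]$. Hence $\hat\gamma(t)\in\gamma(t)+\sigma\ball(w',\kappa')\subset\Omega^\circ$ there, and $|\hat z-z|=O(\sigma)$ throughout.

\smallskip
\emph{Cases \ref{R2} and \ref{R3}.} Decrease $\delta$ so that the integral of $(V+1)k$ over $[0,T]\cap[\bar t-\delta,\bar t+\delta]$ is at most $\kappa/4$. Fix an integer $N\ge8V/\kappa$, and put
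\[
d_i=N^i\sigma,\qquad D_0=0,\qquad D_i=d_1+\dots+d_i\le2d_i,\qquad s_0=\bar t-\sigma.
\]
We build $\hat z$ in stages. Stage $i\ge1$ begins at time $s_{i-1}+D_{i-1}$, with
\begin{equation}\label{eq:stage}
|\hat z(s_{i-1}+D_{i-1})-z(s_{i-1})|\le(V+1)d_{i-1}\le\kappa d_i/2.
\end{equation}
We push for a time $d_i$. We then track $z'(\cdot-D_i)$ until the first time $s_i+D_i$ at which
\begin{equation}\label{eq:stop}
\int_{s_{i-1}}^{s_i}|\hat z'(s+D_i)-z'(s)|\,ds=\kappa d_i/2.
\end{equation}
While tracking we have, for some $w\in W$,
\begin{equation}\label{eq:during}
\hat\gamma(s+D_i)\in\gamma(s)+d_i\ball(w,\kappa),\qquad|\hat z(s+D_i)-z(s)|\le(V+1)d_i.
\end{equation}
This gives \eqref{eq:stage} for the next stage. We stop at time $t^*$, which is reached during some stage $p$ because $d_i\to\infty$. As all speeds are at most $V$, we have $|\hat z-z|=O(d_p)$. If $d_p\le\kappa$, then \eqref{eq:hyper} and \eqref{eq:during} show by induction that $\hat\gamma\in\Omega^\circ$ after the initial time. It remains to prove that $d_p\to0$, uniformly in $z_0$, along some sequence $\sigma\to0$.

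The integrand in \eqref{eq:stop} is at most $2V$, and also at most $\Delta_{D_i}(s)+(V+1)d_i\,k(s+D_i)$. Hence, for $1\le i<p$,
\begin{equation}\label{eq:price}
s_i-s_{i-1}\ge\frac{\kappa d_i}{4V},\qquad\int_{s_{i-1}}^{s_i}\Delta_{D_i}\ge\frac{\kappa d_i}4.
\end{equation}
Under \ref{R3}, the second inequality gives
\[
T\ge\sum_{1\le i<p}\frac{\kappa d_i}{4\omega(2d_i)}\ge\frac\kappa{8N}\int_{2N\sigma}^{2d_p}\frac{d\tau}{\omega(\tau)},
\]
so $d_p\to0$ as $\sigma\to0$.

Under \ref{R2}, let $1\le i\le p-2$. The first inequality in \eqref{eq:price} gives $s_{i+1}-s_i\ge2d_i\ge D_i$. Since $D_i/\sigma$ is an integer, we can split a shift by $D_i$ into shifts by $\sigma$, and obtain
\[
\frac{\kappa d_i}4\le\int_{s_{i-1}}^{s_i}\Delta_{D_i}\le\frac{D_i}\sigma\int_{s_{i-1}}^{s_i+D_i}\Delta_\sigma\le\frac{2d_i}\sigma\int_{s_{i-1}}^{s_{i+1}}\Delta_\sigma.
\]
Dividing by $d_i$ and summing gives $p\le2+\frac{16}{\kappa\sigma}\int\Delta_\sigma$. Along a sequence $\sigma\to0$ this is $o(\log(1/\sigma))$, and then $d_p=N^p\sigma\to0$.
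\end{proof}

\begin{lemma}\label{lem:global}
Assume \ref{FW2}. Let $z$ be admissible, let $0<s<s'\le T$, and suppose that $(t,\gamma(t))$ is good for all $t\in[s,s']$. Then $z|_{[0,s']}$ is a uniform limit of arcs that start at $z(0)$, stay in $\Omega$, and on $[s,s']$ are ordinary and lie in $\Omega^\circ$.
\end{lemma}

\begin{proof}
Let $S$ be the set of $t\in[0,s']$ such that $z|_{[0,t]}$ is a uniform limit of arcs that start at $z(0)$, stay in $\Omega$, and lie in $\Omega^\circ$ at all times $\ge s$. It is an interval containing $[0,s)$, so $\bar t=\sup S$ belongs to $[s,s']$. Apply Lemma~\ref{lem:local} at $\bar t$. Since $\bar t-\sigma\in S$ for every $\sigma\in(0,\bar t)$, concatenation gives $\min(s',\bar t+\delta)\in S$. Hence $s'\in S$.

By the Filippov--Wa\.zewski theorem \cite[Th.~2.3]{FR}, under \ref{FW1}--\ref{FW2} every arc on $[s,s']$ is a uniform limit of ordinary arcs with the same initial point. Apply it to the arcs just obtained, which on $[s,s']$ lie in the open set $\Omega^\circ$.
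\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $z$ be stable. If $z$ is a uniform limit of admissible arcs that are ordinary on a fixed interval, then $z$ is ordinary on that interval. Indeed, a subsequence of the derivatives converges almost everywhere, and $F(t,\cdot)$ has closed graph.

By Proposition~\ref{prop:unsat}, it suffices to show that $z$ is ordinary on a neighborhood of each saturated, noncritical time $t\in(0,T)$. Such a time is not in the closed set $Z=\{t':(t',\gamma(t'))\in\mathcal B\}$. Choose $s\in(0,t)$ with $[s,t]\cap Z=\emptyset$.

Suppose first that $[t,T]\cap Z=\emptyset$. Then $\gamma(T)$ is in the interior of $X$ relative to $\Omega$. So the arcs given by Lemma~\ref{lem:global} with $s'=T$ are eventually admissible, and $z$ is ordinary on $[s,T]$.

Otherwise, since $t$ is not critical, there are $t<s'<s''$ such that $[s,s'']\cap Z=\emptyset$ and $(s',s'')$ contains a uniform set $E$. We approximate $z$ in three steps.

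\emph{Leaving the boundary.} Apply Lemma~\ref{lem:steer} on a single interval $[t_0,t_1]$, with $\Phi=\eps\beta w$, $\delta=\eps^2$ and $\eps$ small. Choose the running cost measurably on $[t_0,t_1]$, and keep $\gamma$ and $c'$ elsewhere. This gives an admissible arc $z^1$, as close to $z$ as we wish if $t_1-t_0$ is small. As in \eqref{eq:inside}, it lies in $\Omega^\circ$ on $(t_0,t_1)$. By (b), almost every time of $E\cap(t_0,t_1)$ is unsaturated for $z^1$, and this set has positive measure by \eqref{eq:density}. So $z^1$ has a uniform set $E^1\subset(t_0,t_1)$.

\emph{Preparing the return.} Take $t_2<t_3$ in $E^1$ to which Lemma~\ref{lem:steer} applies for $z^1$. We choose $h=t_3-t_2$ small, and in particular such that $Ch$ is less than the distance from $\gamma^1(\conv E^1)$ to the complement of $\Omega^\circ$. Given $x\in\R^n$, let $\Phi$ be the polynomial of degree less than $2r$ that is flat at $1$ and satisfies
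\[
h^{r-i}\Phi^{(i)}(0)=x^i-(q^1)^{(i)}(t_2),\qquad0\le i<r.
\]
If $x$ is close enough to $\gamma^1(t_2)$, then \eqref{eq:room} holds. So an arc in $\Omega^\circ$ joins $x$ at time $t_2$ to $\gamma^1(t_3)$ at time $t_3$, and its state stays within $Ch$ of $\gamma^1$.

\emph{Concatenating.} The points $(\tau,\gamma^1(\tau))$ are good for $\tau\in[s,t_2]$. Lemma~\ref{lem:global} gives an arc on $[0,t_2]$ that is arbitrarily close to $z^1$, is ordinary on $[s,t_2]$, and ends at such a point $x$. Continue it to $\gamma^1(t_3)$ as above, and then follow $\gamma^1$ with the running cost of $z^1$. The piece on $[t_2,t_3]$ changes the cost by at most $2\int_{t_2}^{t_3}\Lambda$. We obtain admissible arcs that are ordinary on $[s,s']$ and arbitrarily close to $z$. Hence $z$ is ordinary on $[s,s']$.

This proves the first assertion. The second follows from \eqref{eq:basic}, applied to stable arcs with $J(z)\to\My$. In the situation of the last one, $\mathcal B$ is empty.
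\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
\emph{Construction.} Let $h_0=1$, and define $h_{i+1}>0$ by
\begin{equation}\label{eq:rec}
h_i=h_{i+1}\big(1+\omega(h_{i+1})/32\big).
\end{equation}
Then $h_{i+1}<h_i\le2h_{i+1}$, and $\omega(h_i)\le2\omega(h_{i+1})$ by concavity. So \eqref{eq:rec} yields
\begin{equation}\label{eq:sums}
h_{i+1}\le64\int_{h_{i+1}}^{h_i}\frac{d\tau}{\omega(\tau)},\qquad
\omega(h_i)\le128\int_{h_{i+1}}^{h_i}\frac{d\tau}\tau.
\end{equation}
In particular $\sum h_i<\infty$. Put $t_i=1+\sum_{l\ge i}(h_l+h_{l+1})$ and $T=t_0$, so that $t_i\downarrow1$. Define functions $\chi$ and $b$ that vanish on $(-\infty,1]$, are constant on $[T,\infty)$, and are given on $[t_{i+1},t_i]$ by
\[
\chi(t)=(-1)^i(h_i-t_i+t),\qquad b(t)=(-1)^i\omega\big(\dist(t,\{t_{i+1},t_i\})\big).
\]
The zigzag $\chi$ is $1$-Lipschitz, with $\chi(t_i)=(-1)^ih_i$. Take $U=\{-1,0,1\}$, $\initial=0$, $L=0$, $g(x)=T-x_3$, and
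\begin{align*}
\Omega&=\{x\in\R^3:x_3\ge x_1+|x_2|-|\chi(x_1)|-(1-x_1)^+\},\\
f(t,x,0)&=(0,0,\tfrac12),\\
f(t,x,u)&=\big(1,\ u,\ 1-(1-t)^+\min(|x_2|,1)-(-ub(t))^+\big),\qquad u=\pm1.
\end{align*}
The domain is the epigraph of a Lipschitz function, so the control $0$ gives \ref{H2}.

\emph{Regularity.} We have $\Delta_d(t)\le d+|b(t+d)-b(t)|\le d+2\omega(d)=O(\omega(d))$. The function $b_i=b\mathbf 1_{[t_{i+1},t_i]}$ has variation at most $2\omega(h_i)$ and $L^1$ norm at most $2h_i\omega(h_i)$. Hence $\|b_i(\cdot+d)-b_i\|_{L^1}\le4\omega(h_i)\min(d,h_i)$. By \eqref{eq:sums}, the sum over $i$ is at most a constant times $\int_0^1\min(d,\tau)\,d\tau/\tau=d+d\log(1/d)$.

\emph{The relaxed value.} Since $x_3'\le1$, all costs are nonnegative. The curve $(t,\chi(t),t)$ lies in $\Omega$ and has cost $0$. It is generated by $\frac12(\delta_1+\delta_{-1})$ on $[0,1]$, and by $u=\chi'$ afterwards. So $\Mo=\My=0$.

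\emph{The classical value.} The control $u\equiv0$ shows that $\Mc<\infty$. Let $x(\cdot)$ be any contender for $\Mc$, with control $u$, and put $e(t)=t-x_3(t)$. The function $e$ is nondecreasing, and $e'=\frac12$ where $u=0$. Hence
\begin{equation}\label{eq:lag}
0\le t-x_1(t)\le2e(t).
\end{equation}
Moreover $e(1)>0$, since otherwise both $x_2=0$ and $|x_2'|=1$ would hold almost everywhere on $[0,1]$. Thus $e(t_i)\ge h_i/4$ for all large $i$. We show that this inequality passes from $i+1$ to $i$.

Suppose that $e(t_{i+1})\ge h_{i+1}/4$ but $e(t_i)<h_i/4$. For $l\in\{i,i+1\}$ we have $2e(t_l)<h_i/2\le h_l$. By \eqref{eq:lag}, the point $x_1(t_l)$ lies in $[t_l-h_l,t_l]$, where $x_1-|\chi(x_1)|=t_l-h_l$. The state constraint then gives
\[
|x_2(t_l)|\le h_l-e(t_l)\le h_l-h_{i+1}/4.
\]
As $t_i-t_{i+1}=h_i+h_{i+1}$, it follows that $\int_{t_{i+1}}^{t_i}(1-(-1)^iu)\,dt\ge h_{i+1}/2$. So $u\ne(-1)^i$ on a subset of $[t_{i+1},t_i]$ of measure at least $h_{i+1}/4$, and on this subset $e'\ge|b|$. A part of it of measure at least $h_{i+1}/8$ is at distance at least $h_{i+1}/16$ from both endpoints. There $|b|\ge\omega(h_{i+1})/16$ by concavity. Therefore
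\[
e(t_i)\ge\frac{h_{i+1}}4+\frac{h_{i+1}\omega(h_{i+1})}{128}=\frac{h_i}4,
\]
a contradiction. We conclude that $e(T)\ge h_0/4$, that is, $\Mc\ge\frac14$.
\end{proof}

\section{Bounds for the gaps}\label{sec:bounds}

The bound of \cite[Prop.~12]{AKR} compares the relaxed value with that of an inner approximation of the constraints. It is infinite when no admissible arc stays in the interior, as in Example~\ref{ex:disk}. The following bound is read directly from the data.

\begin{proposition}\label{prop:bound}
Assume \ref{W}. Let $\psi\ge0$ be measurable, with $\defect(t,x,v)\le\psi(t)$ for all $x\in\Omega$ and all saturated $v$. Then
\[
\Mc-\My\le\int_0^T\psi(t)\,dt.
\]
Under \ref{FW2}, it suffices that $\defect(t,\gamma,\gamma')\le\psi(t)$ at almost every critical time of every admissible arc.
\end{proposition}

\begin{proof}
Apply \eqref{eq:basic} to stable arcs with $J(z)\to\My$. For $S$ take the saturated times, by Proposition~\ref{prop:unsat}, or the critical times, by Theorem~\ref{thm:main}.
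\end{proof}

This bound is optimal for every compact control set, every continuous control cost and every order.

\begin{proposition}\label{prop:worst}
Let $U\subset\R^m$ be compact and nonempty, and let $\ell\colon U\to\R$ be continuous. Extend $\ell$ by $+\infty$, and let $\ell^{**}$ be its convex envelope. Fix $r$ and $T$. Consider all problems of the form
\[
a(t,x,u)=a_0(t,x)+u,\qquad L(t,x,u)=L_0(t,x)+\ell(u)
\]
that satisfy the standing assumptions and \ref{W}, with $Q$ closed. Over these problems,
\[
\sup\,(\Mc-\Mo)=T\sup_{v\in\partial\conv U}\big(\ell(v)-\ell^{**}(v)\big).
\]
In particular, none of them has a gap if and only if $\ell=\ell^{**}$ on $\partial\conv U$.
\end{proposition}

\begin{proof}
Proposition~\ref{prop:bound} gives the upper bound. Conversely, let $v\in\partial\conv U$, and let $p$ be a unit vector with $p\cdot(u-v)\ge0$ on $U$. Take $a_0=-v$, $L_0=g=0$, $Q=\ball(0,1)$, $X=\Omega$ and $\initial=(p,0,\dots,0)$. Every arc from $\initial$ has $p\cdot q^{(r)}\ge0$, hence $p\cdot q\ge1$. So the only admissible state curve is $q\equiv p$. It follows that $\Mc=T\ell(v)$ and $\Mo=\My=T\ell^{**}(v)$.
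\end{proof}

\section{Conclusion and open questions}

On Lipschitz domains, a relaxation gap can only come from nonconvexity at critical times. Propositions~\ref{prop:counter} and~\ref{prop:worst} show that the resulting conditions are sharp for classes of problems. They do not characterize the absence of a gap in an individual problem.

The main limitation concerns underactuated systems. When $G(t,x)$ has empty interior, every velocity is saturated, and all times up to the last visit to $\mathcal B$ are critical. Gaps do occur in that case, even for smooth controllable systems in a ball \cite{AKR2}. It would be interesting to know which faces of the velocity set can produce them when the data are polynomial.

\appendix
\section{Proofs of Lemmas \ref{lem:basic} and \ref{lem:baire}}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
A contender for $\My$ defines an admissible arc of the same cost. Conversely, by Carath\'eodory's theorem and measurable selection, each admissible arc comes from measures $\nu_t$ with at most $n+2$ atoms. Dirac measures give $\My\le\Mc$. The equality $\Mo=\My$ is \cite[Lem.~1]{AKR}, a consequence of the superposition principle \cite[Th.~19]{Bernard}.

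For \eqref{eq:basic}, we may assume that the right-hand side is finite. Then $\gamma'\in f(t,\gamma,U)$ almost everywhere. Select a measurable $u(t)$ that minimizes $L(t,\gamma(t),\cdot)$ subject to $f(t,\gamma(t),u)=\gamma'(t)$. Its running cost is at most $c'$ outside $S$, and at most $c'+\defect(t,\gamma,\gamma')$ on $S$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:baire}]
The arcs on $[0,T]$ issued from $(\initial,0)$ form a compact set for the uniform norm, by \ref{FW1} and the closure theorem for convex-valued inclusions \cite{Deimling}. The admissible arcs form a locally closed subset of it, hence a Baire space. Let $\Pi_jz$ be the derivative of the piecewise affine interpolant of $z$ on the uniform grid of step $T/j$. Each $\Pi_j$ is continuous from the uniform norm to $L^1$, and $\Pi_jz\to z'$ in $L^1$ for every $z$. A pointwise limit of continuous maps from a Baire space to a metric space is continuous at a dense set of points. The points of continuity of $z\mapsto z'$ are exactly the stable arcs.
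\end{proof}

\end{document}
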